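# Is Anything Left After Recalibration? Detection Limits for Hidden Information and Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The best order-preserving repair of a confidence score leaves two losses: the information $I$ that the score hides, and the gap $G$ created by pooling scores. We ask how small each loss can be and still be detected from $n$ labeled prompts, when the null hypothesis is that some unknown monotone map removes both. We assume that answers fall into a fixed number of observed groups and that expected correctness is nondecreasing in the score within each group. We assume no smoothness, no overlap between groups, and no independence among answers to one prompt. The two losses have different detection limits. For $I$, the minimax separation is $n^{-7/9}$ up to constants, polynomially below the $n^{-2/3}$ excess risk of fitting the repair. For $G$, it is $n^{-2/3}(\log n)^{-10/3}$ up to a factor $(\log\log n)^4$, so no audit can improve polynomially on the fitting rate. Both lower bounds hold with two groups and a known joint law of score and group. Both upper bounds are attained by explicit tests that use only the ranks of the scores, the groups and the labels.

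## 1 Introduction

**An audit can reject a repaired score for three different reasons.** Dey et al. (2026) split the squared risk of a monotonically recalibrated score into outcome noise and three further parts: hidden information $I$, a pooling gap $G$, and the excess risk of the fitted map. More calibration data reduces only the last part. Removing $I$ requires serving more inputs, and removing $G$ requires giving up the score's ordering.

Suppose that half of the answers concern arithmetic and are correct 90% of the time, while the rest concern unit conversion and are correct 70% of the time. If all receive confidence $0.80$, then $I=0.01$. If the conversions instead receive $0.81$, the score separates the two families, but in the wrong order. Then $I=0$ and $G=0.01$. In both cases, one map per family lowers risk by $0.01$ relative to the best single monotone map.

**From auditing one map to auditing every monotone map.** The audit of Dey et al. tests whether one frozen score has zero mean residuals along chosen features. Fitting error alone generally violates that null. A rejection therefore does not say whether to collect more calibration data or to abandon scalar repair. That decision calls for the composite null $I+G=0$, under which *some* monotone map is exactly right.

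Fitting a monotone map incurs excess risk of order $n^{-2/3}$ in the worst case. We determine how far below that level an audit can see.

**Our approach.** We compare the single map with the group-wise monotone maps of Chen et al. (2024), which Dey et al. use as a baseline. Our alternatives are the laws for which such maps are exact, with a fixed number of groups. To detect $I$, we compare neighboring answers from different groups, on a partition refined wherever correctness rises quickly. To detect $G$, we amplify small order reversals with a Chebyshev polynomial.

**Contributions.** Under this model we prove the following.

1. **A sharp limit for hidden information.** The minimax separation for $I$ is of order $n^{-7/9}$ (Theorem 3.1). Equivalently, detecting $I\ge\varepsilon$ takes $\Theta(\varepsilon^{-9/7})$ labeled prompts.
2. **A lower bound for pooling with the correct logarithmic exponent.** The minimax separation for $G$, and for $I+G$, is $n^{-2/3}(\log n)^{-10/3}$ up to a factor $(\log\log n)^4$ (Theorem 3.2). We do not close that remaining factor.
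3. **The role of overlap.** If one group has probability bounded below at every score, all of $I+G$ can be detected at the faster rate (Corollary 3.3).

## 2 Related Work

**Grouping loss and monotone repair.** The term $I$ is the grouping loss of Perez-Lebel et al. (2023). The pooling gap, the identity for $I+G$, and the equal-prompt sampling model are taken from Dey et al. (2026). Li and Yang (2026) study minimax estimation of many recalibration maps. Our question concerns testing whether one map suffices.

**Calibration tests.** Lee et al. (2023) test perfect calibration and obtain squared separation $n^{-4/5}$ for Lipschitz calibration curves. Gopalan et al. (2025) test the gain available from monotone post-processing. We test the loss that post-processing cannot remove, so the null curve is an unknown monotone function.

**Conditional independence under order constraints.** For binary labels, our null is that of Hore et al. (2025): conditional independence together with stochastic monotonicity in the conditioning variable. Their test compares ordered pairs, and we borrow that device. Without a restriction such as monotonicity, conditional independence is untestable (Shah and Peters, 2020). Durot et al. (2013) give limit theory for tests of equality of smooth monotone curves. We know of no earlier minimax rates for the alternatives studied here.

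**Minimax testing.** The difference of two bounded monotone curves has bounded variation. The Besov-space formula of Lepski and Spokoiny (1999), evaluated at that regularity, gives squared separation $n^{-3/4}$. Theorem 3.1 shows that monotonicity of the individual curves improves this exponent, though not to $4/5$. For Hölder signals in white noise, Juditsky and Nemirovski (2002) show that testing monotonicity is as hard as estimation up to logarithmic factors. Theorem 3.2 establishes that phenomenon in our model and identifies the power of the logarithm.

**Techniques.** We use moment matching (Lepski et al., 1999; Cai and Low, 2011), Chebyshev estimators (Wu and Yang, 2019), and isotonic confidence bands (Dimitriadis et al., 2023). Graded partitions for monotone functions go back to Birgé (1987), and adjacent order statistics appear in the closeness tests of Diakonikolas et al. (2015). Relating distance from monotonicity to covers of violated pairs is standard in property testing (Fischer et al., 2002; Berman et al., 2014).

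## 3 Detecting What a Monotone Repair Leaves Behind

**Setup.** An answer has a score $P\in[0,1]$, an observed group $H\in\{1,\dots,M\}$ and an outcome $Y\in[0,1]$. The number $M\ge2$ is fixed. We observe $n$ i.i.d. prompts, each with finitely many, arbitrarily dependent answers. Expectations refer to the law $\mathbb Q$ obtained by drawing a prompt and then a uniformly random answer to it.

Let $m^\star=\mathbb E[Y\mid P,H]$ and $q(P)=\mathbb E[Y\mid P]$, and let $\mathcal M$ be the nondecreasing maps from $[0,1]$ to $[0,1]$. Define

$$
I=\mathbb E\operatorname{Var}(m^\star\mid P),\qquad G=\min_{\tau\in\mathcal M}\mathbb E\,(q(P)-\tau(P))^2 .
$$

Conditioning on $P$ gives

$$
I+G=\min_{\tau\in\mathcal M}\mathbb E\,(m^\star-\tau(P))^2. \tag{1}
$$

Our model is

$$
m^\star=\tau_H(P)\quad\text{for some }\tau_1,\dots,\tau_M\in\mathcal M. \tag{2}
$$

Under (2), $I+G$ is the risk saved by serving the best group-wise maps instead of the best single monotone map. The null $I+G=0$ implies (2) with all maps equal. Thus (2) restricts only the alternatives.

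For $F\in\{I,\,G,\,I+G\}$, let $\varepsilon_F(n)$ be the infimum of the $\varepsilon$ for which some randomized test

- rejects with probability at most $1/10$ whenever $I+G=0$, and
- rejects with probability at least $9/10$ whenever (2) holds and $F\ge\varepsilon$.

Constants $c,C>0$ depend only on $M$ unless stated otherwise, and $n$ is sufficiently large.

### 3.1 Hidden information

**Theorem 3.1 (Detection limit for $I$).** *Under the setup above,*

$$
c\,n^{-7/9}\le\varepsilon_I(n)\le C\,n^{-7/9}.
$$

*The lower bound holds even if $P$ is known to be uniform, $H$ is known to be a fair two-valued variable independent of $P$, and $G=0$.*

**Where the exponent comes from.** A large jump in a monotone curve changes all later means, so a pilot sample can locate it. We obtain $O(n^{1/3})$ intervals on which the mean squared oscillation is $O(n^{-2/3})$. Cutting each into $L$ pieces reduces the approximation error to $n^{-2/3}/L$. A quadratic test on the pieces has noise $\sqrt{n^{1/3}L}/n$. The two terms balance at $L=n^{1/9}$.

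The lower bound uses $n^{1/3}$ steps, each just too small to locate. At each step one group rises slightly before the other. Appendices A.2 and A.3 give the proofs.

### 3.2 Pooling

**Theorem 3.2 (Detection limit for $G$).** *Under the setup above,*

$$
\frac{c}{n^{2/3}(\log n)^{10/3}}\le\varepsilon_G(n)\le\varepsilon_{I+G}(n)\le\frac{C\,(\log\log n)^4}{n^{2/3}(\log n)^{10/3}} .
$$

*The lower bound holds even with two groups, a known law of $(P,H)$, and $I=0$.*

**Why pooling is harder to see.** When two groups occupy different scores, the null permits the later group to be more accurate. A small reversal can therefore hide among larger, legitimate increases.

Confidence bands restrict most increases to a range $R\asymp(\log n/n)^{1/3}$. A polynomial of degree $s$ that is bounded on this range can become large at distance of order $R/s^2$ outside it, and no closer. The data support degrees up to roughly $\log n$. This gives the squared separation $R^2/(\log n)^4$. Appendices A.4 and A.5 give the proofs.

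### 3.3 Consequences for auditing

Fitting a monotone map to excess risk $\varepsilon$ takes order $\varepsilon^{-3/2}$ prompts in the worst case. Detecting $I\ge\varepsilon$ takes order $\varepsilon^{-9/7}$. Detecting $G\ge\varepsilon$ takes $\varepsilon^{-3/2}/\log^5(1/\varepsilon)$, up to a factor $(\log\log(1/\varepsilon))^6$. Unlabeled prompts do not improve these detection rates, since the lower bounds already disclose the law of $(P,H)$.

**Corollary 3.3 (Overlap).** *Fix $0<\eta\le1/2$ and restrict to laws with $\mathbb Q(H=1\mid P)\ge\eta$ almost surely. Then $\varepsilon_{I+G}(n)\asymp n^{-7/9}$, with constants depending on $M$ and $\eta$.*

*Proof.* Write $\pi_h=\mathbb Q(H=h\mid P)$. Then

$$
I=\sum_{h<h'}\mathbb E\,[\pi_h\pi_{h'}(\tau_h-\tau_{h'})^2]. \tag{3}
$$

Taking $\tau=\tau_1$ in (1) gives $I+G\le\sum_h\mathbb E[\pi_h(\tau_h-\tau_1)^2]\le I/\eta$. Apply Theorem 3.1, whose lower-bound laws satisfy the overlap condition. ∎

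**Why the null is joint.** The null $I=0$ alone cannot be tested, even under (2). This is the argument of Shah and Peters (2020) in our setting. Let $P$ be uniform and $Y=\mathbf 1\{H=2\}$. Assign each of $k$ equal score intervals to group 1 or 2 by a fair coin. Every resulting law has $I=0$. As $k\to\infty$, the mixture of the $n$-sample laws converges in total variation to the law with $H$ independent of $P$, which has $I=1/4$. A rejection thus shows that a loss remains, without identifying which one.

## 4 Conclusion

For a fixed number of groups with monotone correctness curves, the two losses left by monotone recalibration have different detection limits. Hidden information can be detected with polynomially fewer labels than are needed to fit the repair to the same accuracy. For pooling, the saving is only logarithmic, whatever the test. Our constants are not tuned for practice. The $(\log\log n)^4$ gap, a growing number of groups, and nonmonotone group curves remain open.

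## AI use statement

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A Theory and Assumptions

### A.1 Sampling conventions

**Independent binary observations.** For the upper bounds, keep one uniformly chosen answer per prompt and replace its outcome by a Bernoulli$(Y)$ variable. This gives $n$ i.i.d. triples with the same $m^\star$, $I$ and $G$. The lower bounds use i.i.d. binary triples. They apply to any number of answers per prompt, because the answers may be copies of one another.

**Uniform scores.** Let $F_P$ be the distribution function of $P$. With $V$ an independent uniform variable, set

$$
U=F_P(P-)+V\{F_P(P)-F_P(P-)\}.
$$

Then $U$ is uniform, $P$ is almost surely a nondecreasing function of $U$, and $(H,Y)$ is independent of $U$ given $P$. Replacing $P$ by $U$ preserves (2) and $I$. It also preserves $G$: for $\tau\in\mathcal M$, the function $\mathbb E[\tau(U)\mid P]$ is nondecreasing in $P$ and is at least as close to $q(P)$ as $\tau(U)$ is.

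Sorting by $(P,V)$ reveals the order of the $U$'s. Our tests use only this order, so the upper-bound proofs take $P$ to be uniform. Under the null we take $\tau_1=\dots=\tau_M$.

**Order statistics.** We use the following standard fact about an i.i.d. sample with atomless scores. Condition on the order statistics at prescribed ranks. The observations between two consecutive ones, listed in random order, are then i.i.d. from the law restricted to that interval. Different intervals are independent.

We write $\operatorname{osc}_J f=\sup_J f-\inf_J f$.

### A.2 Upper bound for hidden information

First let $M=2$. Cut $[0,1]$ at every third order statistic and discard the interval after the last cut. Each remaining cell has two observations in its interior. Call a cell *mixed* if these belong to different groups.

List the mixed cells from left to right. Let $A_i$ and $B_i$ be the labels from groups 1 and 2 in the $i$th mixed cell. Given all scores and groups, these labels are independent Bernoulli variables. Their means $a_i$ and $b_i$ form two nondecreasing sequences. Under the null, $\sum_i|a_i-b_i|\le1$, because the cells are disjoint.

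**Lemma A.1 (Neighboring pairs retain hidden information).** *There are absolute constants $c,C$ such that, if $nI\ge C$, then $\sum_i(a_i-b_i)^2\ge c\,nI$ with probability at least $0.99$.*

*Proof.* Write $\pi=\pi_1$ and $\delta=\tau_1-\tau_2$. For a cell $J$, let $\bar\pi_J$ be the average of $\pi$ over $J$, and put

$$
I_J=\int_J\pi(1-\pi)\delta^2,\qquad \Delta_J=\sup_J|\delta|,\qquad o_J=\operatorname{osc}_J\tau_1+\operatorname{osc}_J\tau_2 .
$$

Concavity gives $I_J\le|J|\,\bar\pi_J(1-\bar\pi_J)\Delta_J^2$.

Given the cuts, $J$ is mixed with probability $2\bar\pi_J(1-\bar\pi_J)$. If it is mixed, its term in $\mathcal E=\sum_i(a_i-b_i)^2$ is at least $\Delta_J^2/2-o_J^2$. Since $\sum_J o_J\le2$,

$$
\mathbb E[\mathcal E\mid\text{cuts}]\ge\sum_J I_J/|J|-4 .
$$

If a fixed point lies in an interval of the partition longer than $C_0/n$, then one of its two adjacent intervals of length $C_0/(2n)$ lies in $[0,1]$ and contains at most two observations. For a large absolute constant $C_0$, this has probability at most $10^{-3}$. By Markov's inequality, the long intervals contribute at most $I/2$ to $I=\int\pi(1-\pi)\delta^2$ with probability at least $0.998$.

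The discarded interval, if short, contributes at most $C_0/n$. On this event the conditional mean of $\mathcal E$ is therefore at least $nI/(2C_0)-5$. Given the cuts, $\mathcal E$ is a sum of independent variables in $[0,1]$, so its variance is at most its mean. Chebyshev's inequality completes the proof. ∎

**Lemma A.2 (Testing two monotone sequences).** *Let $A_i,B_i$, $i\le N\le n$, be independent Bernoulli variables with nondecreasing means $a_i,b_i$. For each $\beta>0$ there are a constant $C_\beta$ and a test that rejects*

- *with probability at most $\beta$ if $\sum_i|a_i-b_i|\le1$, and*
- *with probability at least $0.97$ if $\sum_i(a_i-b_i)^2\ge C_\beta n^{2/9}$.*

*Proof.* For $t\le N'=\lfloor N/3\rfloor$, define

$$
W_t=A_{3t-2}+B_{3t-2},\qquad \xi_t=A_{3t-1}-B_{3t-1},\qquad \xi'_t=A_{3t}-B_{3t}.
$$

The three vectors are independent. Write $\delta=\mathbb E\xi$, $\delta'=\mathbb E\xi'$ and $f_t=a_{3t-1}+b_{3t-1}$. Norms are Euclidean. The sequence $a_i-b_i$ has total variation at most 2, so

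$$
\|\delta-\delta'\|\le2,\qquad \sum_i(a_i-b_i)^2\le6\|\delta\|^2+10. \tag{4}
$$

Also, $f$ is nondecreasing, and $\operatorname{osc}_J\delta\le\operatorname{osc}_J f$ on every interval $J$.

*The pilot partition.* Let $\ell_0\in[n^{2/3},2n^{2/3})$ be a power of two. Level $j\ge0$ consists of the dyadic intervals of length $\ell_j=2^{-j}\ell_0\ge2$, intersected with $\{1,\dots,N'\}$. Call an interval *interior* if it and both its neighbors have full length. At most three intervals per level are not interior.

For an interior interval $J$, let $\hat g_J$ be the average of $W$ over its right neighbor minus the average over its left neighbor. Put $g_J=\mathbb E\hat g_J$. Monotonicity and telescoping give

$$
g_J\ge\operatorname{osc}_J f,\qquad \sum_{J\text{ interior at level }j}g_J\le4 .
$$

The variable $\sqrt{\ell_j}(\hat g_J-g_J)$ has variance at most 1. By Hoeffding's inequality, it exceeds $x>0$ with probability at most $e^{-x^2/2}$.

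*Flag* $J$ if it is not interior, or if $\sqrt{\ell_j}\,\hat g_J\ge t_j:=4\sqrt{j+1}$. Starting at level 0, repeatedly split flagged intervals into their dyadic children. The resulting *leaves* are unflagged intervals or singletons.

At level $j$, at most $8\sqrt{\ell_j}/t_j$ interior intervals have $\sqrt{\ell_j}\,g_J\ge t_j/2$. Every other interior interval is flagged with probability at most $e^{-2(j+1)}$. The expected number of leaves is therefore at most

$$
n^{1/3}+1+\sum_j\Big(3+\frac{8\sqrt{\ell_j}}{t_j}+(2^jn^{1/3}+1)e^{-2(j+1)}\Big)\le Cn^{1/3}. \tag{5}
$$

Next, put $x=\sqrt{\ell_j}\,g_J$ for an interior $J$. We claim that $x^2\Pr(J\text{ is unflagged})\le2t_jx$. This is immediate if $x\le2t_j$. Otherwise Chebyshev's inequality bounds the left side by 4, which is smaller than $2t_jx$. Summing over intervals and levels gives

$$
\mathbb E\sum_{\text{leaves }J}|J|(\operatorname{osc}_J f)^2\le\sum_j8t_j\sqrt{\ell_j}\le Cn^{1/3}. \tag{6}
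$$

*Refinement.* Let $L\in[n^{1/9},2n^{1/9})$ be a power of two. Split each leaf $J$ into $\min(|J|,L)$ equal pieces. Let $\Pi$ be the orthogonal projection onto vectors that are constant on pieces, and let $k$ be its rank.

Within a leaf, the oscillations of $f$ on the pieces sum to at most $\operatorname{osc}_J f$. Hence the leaf contributes at most $|J|(\operatorname{osc}_J f)^2/L$ to $\|\delta-\Pi\delta\|^2$. By (5) and (6),

$$
\mathbb E k\le Cn^{4/9},\qquad \mathbb E\|\delta-\Pi\delta\|^2\le Cn^{2/9}. \tag{7}
$$

*The test.* Let $T=\langle\Pi\xi,\Pi\xi'\rangle$. Given $W$, it has mean $\langle\Pi\delta,\Pi\delta'\rangle$ and variance at most $k+\|\Pi\delta\|^2+\|\Pi\delta'\|^2$.

If $\sum_i|a_i-b_i|\le1$, then $\|\delta\|,\|\delta'\|\le1$, so $\mathbb ET^2\le Cn^{4/9}$. Rejecting when $T\ge C_1n^{2/9}$ has level $\beta$ for a large $C_1=C_1(\beta)$.

Under the alternative, put $y=\|\Pi\delta\|$. By (4), (7) and Markov's inequality, with probability at least $0.98$ we have $k\le Cn^{4/9}$ and $y^2\ge(C_\beta/6-C)n^{2/9}$. The conditional mean of $T$ is at least $y^2-2y$, and its variance is at most $k+2(y+2)^2$. For large $C_\beta$, Chebyshev's inequality gives conditional power at least $0.99$. ∎

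**Proof of the upper bound in Theorem 3.1.** For each pair of groups, apply the construction and Lemma A.2 to the observations in those groups, with $\beta=1/(10M^2)$. Reject if any of these tests rejects. The level is at most $1/10$.

By (3), some pair satisfies $\mathbb E[\pi_h\pi_{h'}(\tau_h-\tau_{h'})^2]\ge I/M^2$. Let $\rho=\mathbb Q(H\in\{h,h'\})$, and let $I'$ be the hidden information of the law conditioned on this event. Then

$$
\rho I'=\mathbb E\Big[\frac{\pi_h\pi_{h'}}{\pi_h+\pi_{h'}}(\tau_h-\tau_{h'})^2\Big]\ge\frac{I}{M^2}.
$$

If $I\ge Cn^{-7/9}$, then $n\rho\to\infty$. The subsample therefore has size $n'\ge n\rho/2$ with probability $1-o(1)$, and then $n'I'\ge Cn^{2/9}/(2M^2)$. For large $C$, Lemmas A.1 and A.2 give power at least $0.96-o(1)$. ∎

### A.3 Lower bound for hidden information

Let $P$ be uniform and let $H$ be an independent fair sign, which encodes two of the groups. Put

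$$
k=\lceil n^{1/3}\rceil,\qquad L=\lceil n^{1/9}\rceil,\qquad d=\gamma/k,
$$

where $\gamma\le1/3$ is a small absolute constant. Divide $[0,1]$ into $k$ equal blocks, and each block into $L$ equal cells.

**The priors.** For each block $j$, draw a uniform cell index $R_j$ and a fair sign $\sigma_j$, all independently. With $c_j=1/4+(j-1)d$, define $q$ on block $j$ to be $c_j$ before cell $R_j$, $c_j+d/2$ on that cell, and $c_j+d$ after it. Then $q$ is nondecreasing with values in $[1/4,3/4]$.

Under the null prior, $m^\star=q$. Under the alternative prior, $m^\star$ on block $j$ is

$$
m^\star=q+\tfrac d2\,\sigma_jH\,\mathbf 1\{P\in\text{cell }R_j\}.
$$

Both group curves are nondecreasing. Every alternative has $G=0$ and $I=d^2/(4L)\asymp n^{-7/9}$.

**The likelihood ratio.** Let $\mathcal D=(P_i,Y_i)_{i\le n}$. The pair $(\mathcal D,R)$ has the same law under both priors and is independent of $\sigma$. Given $\mathcal D$, the $R_j$ are independent. Write $w_{jr}$ for their posterior probabilities.

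Under the null, the $H_i$ are independent fair signs given $\mathcal D$. By Bayes' rule, the conditional likelihood ratio of the alternative is

$$
\prod_j\sum_r w_{jr}\Lambda_{jr},\qquad \Lambda_{jr}=\frac12\sum_{\sigma=\pm1}\ \prod_{i\in\text{cell }(j,r)}(1+\sigma H_ie_i).
$$

Here $e_i=(d/2)/(c_j+d/2)$ if $Y_i=1$, and $e_i=-(d/2)/(1-c_j-d/2)$ otherwise. In particular, $|e_i|\le2d$.

With probability $1-o(1)$, every cell holds at most $2n/(kL)$ scores. Condition on scores with this property. Within a cell, $\sum e_i^2\le8\gamma^2/L\le1$. Given $\mathcal D$, the $\Lambda_{jr}$ are independent under the null and have mean one. Moreover,

$$
\mathbb E_0[\Lambda_{jr}^2\mid\mathcal D]=\tfrac12\Big[\prod_i(1+e_i^2)+\prod_i(1-e_i^2)\Big]\le\cosh\Big(\sum_ie_i^2\Big)\le1+\frac{64\gamma^4}{L^2}.
$$

The conditional chi-squared divergence is therefore at most $e^S-1$, where

$$
S=\frac{64\gamma^4}{L^2}\sum_{j,r}w_{jr}^2 .
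$$

**The steps cannot be located.** Let $f_r$ be the likelihood of the labels in block $j$ when $R_j=r$. Jensen's inequality gives

$$
w_{jr}=\frac{f_r}{\sum_{r'}f_{r'}}\le\frac1{L^2}\sum_{r'}\frac{f_r}{f_{r'}} .
$$

The Bernoulli means under $r$ and $r'$ lie in $[1/4,3/4]$ and differ by at most $d$. Hence

$$
\mathbb E[f_r/f_{r'}\mid R_j=r]\le(1+16d^2/3)^{2n/k}\le e^{11\gamma^2}.
$$

It follows that $\mathbb E\sum_rw_{jr}^2=\mathbb E\,w_{jR_j}\le e^{11\gamma^2}/L$. Since $k\le2L^3$, we obtain $\mathbb ES\le128\gamma^4e^{11\gamma^2}$, which is at most $10^{-3}$ for small $\gamma$.

Thus $S\le0.1$ with probability at least $0.99$. The total variation distance between the two mixtures is at most $\frac12\sqrt{e^{0.1}-1}+0.01+o(1)<1/2$. A test with both errors at most $1/10$ would require distance at least $4/5$. ∎

### A.4 Upper bound for the total remaining loss

Let $D=\log n$, and set

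$$
s=\Big\lfloor\frac{D}{20\log D}\Big\rfloor,\qquad a=\frac{A\,(D/n)^{1/3}}{s^2},
$$

where $A\ge1$ is an absolute constant chosen below. We construct a test whose errors tend uniformly to zero under the null and under (2) with $I+G\ge Ca^2$. This is the upper bound in Theorem 3.2.

The test has one level for each $j\ge1$ with $\alpha_j:=2^ja\le1$. Its parameters are

$$
w_j=2^{-9j/4},\qquad k_j=\frac1{\alpha_jw_j},\qquad b_j=\Big\lceil\frac n{k_j}\Big\rceil,
$$

$$
R_j=\max\Big\{\Big(\frac D{nw_j}\Big)^{1/3},\ \frac{\alpha_j}{16}\Big\},\qquad v_j=\Big\lceil\frac{200D}{b_jR_j^2}\Big\rceil .
$$

For large $n$, there are $O(\log n)$ levels, $n^{1/3}\le k_j\le n^{4/5}$, and $R_j\le1$. We omit the subscript when working at one level.

For $z=(p,h)$, write $m^\star(z)=\tau_h(p)$. Call a measurable set $S$ an *$\alpha$-cover* if any $z=(p,h)$ and $z'=(p',h')$ outside $S$ with $p\le p'$ satisfy $m^\star(z)-m^\star(z')<\alpha$.

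**Lemma A.3 (Small covers give a monotone approximation).** *If $S_j$ is an $\alpha_j$-cover at every level, then*

$$
I+G\le\alpha_1^2+4\sum_j\alpha_j^2\,\mathbb Q(S_j).
$$

*Proof.* Let $\rho(z)=2\alpha_j$ for the largest $j$ with $z\in S_j$, and let $\rho(z)=\alpha_1$ if there is none. Whenever $p\le p'$,

$$
m^\star(z)-m^\star(z')\le\max\{\rho(z),\rho(z')\}.
$$

Indeed, either this maximum exceeds 1, or both points lie outside the cover at that level.

The function $\tau(p')=\sup\{m^\star(z)-\rho(z):z=(p,h),\ p\le p'\}$ is nondecreasing. The displayed inequality gives $|\tau(p')-m^\star(z')|\le\rho(z')$. Clip $\tau$ to $[0,1]$ and use (1). ∎

**Cells.** Fix a level. Within each group, cut $[0,1]$ at every $(2b+1)$th score of that group. The closed intervals ending at these cuts are the group's *cells*, and the interval after the last cut is its *leftover*. Each cell has $2b$ observations of its group in its interior. Divide them at random into $b$ *pilot* and $b$ *test* observations. There are at most $k$ cells in total.

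Given the cuts and group sizes, the labels in a cell are i.i.d. Bernoulli. Their mean $\mu$ is the conditional mean of $\tau_h(P)$ in that cell and group. These means are nondecreasing along each group's cells.

With probability $1-o(1)$, at every level,

$$
\text{each cell and leftover of group }h\text{ has }\ \mathbb Q(P\in\cdot\,,H=h)\le12b/n\le24\alpha w. \tag{8}
$$

To see this, partition the group's mass into consecutive intervals of mass $6b/n$, with a possibly smaller final one. Since $b\ge n^{1/5}$, a Chernoff bound and a union bound show that every full interval contains more than $2b$ observations. A cell or leftover violating (8) would contain a full interval.

**Pilot estimates.** For the $r$th cell of a group, let $\hat\mu^-_r$ be the average pilot label over cells $r-v+1,\dots,r$. Define $\hat\mu^+_r$ similarly using cells $r,\dots,r+v-1$. By Hoeffding's inequality, each average is within $R/8$ of its conditional mean except with probability $2n^{-6}$. We work on the event that this holds for all averages and levels, and that (8) holds.

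Call a cell *narrow* if both averages exist and $\hat\mu_r^+-\hat\mu_r^-\le R/2$. By monotonicity, a narrow cell satisfies

$$
|\mu_r-\hat\mu^-_r|\le R. \tag{9}
$$

A cell that is not narrow either is among the first or last $v$ cells, or has $\mu_{r+v-1}-\mu_{r-v+1}>R/4$. These differences sum to at most $2v$. The number of cells in a group that are not narrow is therefore at most

$$
\frac{10v}{R}\le\frac{2000D}{bR^3}+\frac{10}{R}\le\frac{2160}{\alpha}. \tag{10}
$$

**Comparisons.** For each ordered pair of distinct groups $(h,h')$, put an opening bracket at the right endpoint of every $h$-cell. Put a closing bracket at the left endpoint of every $h'$-cell. Reading from left to right, match each closing bracket to the most recent unmatched opening bracket, if there is one.

The matched pairs use distinct cells, and in each pair the $h$-cell precedes the $h'$-cell. Let $d$ be the mean of the $h$-cell minus the mean of the $h'$-cell. Under the null, $d\le0$.

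The matching has the following property. In any consecutive run of brackets, those not matched within the run consist of closing brackets followed by opening brackets. Otherwise some such closing bracket would be read while an opening bracket of the run was still unmatched, and it would be matched within the run.

**Lemma A.4 (A large loss produces many reversed comparisons).** *On the event above, if $I+G\ge Ca^2$ for a sufficiently large $C=C(M)$, then at some level some ordered pair of groups has at least $1/\alpha$ matched pairs of narrow cells with $d\ge\alpha/2$.*

*Proof.* Suppose the conclusion fails, and fix a level. By (10), at most $C/\alpha$ matched pairs in total have $d\ge\alpha/2$.

For each $(h,h')$ and each multiple $\theta\in[0,1]$ of $\alpha/2$, define the interval

$$
W=\{p:\ \tau_h(p)\ge\theta+\alpha/2,\ \ \tau_{h'}(p)\le\theta\}.
$$

Skip empty intervals. The brackets lying in $W$ form a consecutive run. Among those not matched within the run, choose a point $t$ that separates the closing brackets from the opening brackets.

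Let $S$ consist of the following sets, each taken within its own group:

1. all leftovers;
2. both cells of every matched pair with $d\ge\alpha/2$;
3. for every $(h,h',\theta)$, the cells of these two groups that contain $t$ or an endpoint of $W$, together with their partners in the $(h,h')$ matching.

The third item adds at most 24 cells per triple. Hence $S$ consists of at most $C/\alpha$ cells and leftovers, and (8) gives $\mathbb Q(S)\le Cw$.

We show that $S$ is an $\alpha$-cover. Suppose $(p,h)$ and $(p',h')$ lie outside $S$, with $p\le p'$ and $\tau_h(p)-\tau_{h'}(p')\ge\alpha$. Monotonicity forces $h\ne h'$. Let $\theta$ be the smallest multiple of $\alpha/2$ that is at least $\tau_{h'}(p')$. Then $p,p'\in W$. Their cells contain no endpoint of $W$, so both cells lie in $W$.

Neither cell is matched within the run. If one were, its partner would meet $W$. By item 3 the partner contains no endpoint of $W$, so it would lie in $W$. The pair would then have $d\ge\alpha/2$, contradicting item 2.

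Consequently the cell of $p$ ends at or after $t$, and the cell of $p'$ begins at or before $t$. Neither contains $t$, so $p'<t<p$. This contradicts $p\le p'$.

Lemma A.3 now gives $I+G\le4a^2+Ca^2\sum_j4^jw_j\le C'a^2$, since $4^jw_j=2^{-j/4}$. Taking the constant in the statement larger than $C'$ proves the lemma. ∎

**The test.** For each matched pair of narrow cells, let $\hat d$ be the difference of their values of $\hat\mu^-$. By (9), $|d-\hat d|\le2R$. Reject at once if some $\hat d>2R$. Otherwise *keep* the pairs with $|\hat d|\le2R$. Kept pairs satisfy $|d|\le4R$.

In a kept pair, form $b$ independent differences of test labels, each with mean $d$. Average $s$ disjoint batches of $\lfloor b/s\rfloor$ differences to obtain $X_1,\dots,X_s$. Let $T_s(x)=2^{s-1}\prod_{i\le s}(x-x_i)$ be the Chebyshev polynomial, whose roots $x_i$ lie in $[-1,1]$. Define

$$
Z=2^{s-1}\prod_{i\le s}\Big(1+\frac{X_i}{2R}-x_i\Big).
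$$

Given the cuts, group sizes and pilot labels, $\mathbb EZ=T_s(1+d/(2R))$. Reject if, at some level and for some ordered pair of groups,

$$
\sum_{\text{kept pairs}}(Z-1)\ge k. \tag{11}
$$

**Concentration.** The definitions give $bR^2\ge AD\,2^{j/4}/s^2\ge1/s$. Each factor in the product defining $Z$ has mean at most 4 in absolute value, and variance at most $s/(4bR^2)\le s^2/4$. Thus

$$
\mathbb EZ^2\le(64+s^2)^s\le D^{2s}\le n^{1/10}.
$$

The summands in (11) are conditionally independent, and there are at most $k$ of them. Their sum differs from its conditional mean by at least $k$ with probability at most $n^{1/10}/k\le n^{-1/5}$.

This bound holds at each level under that level's own conditioning. A union bound shows that, with probability $1-o(1)$, every sum is within less than $k$ of its conditional mean.

**Level.** Under the null, $d\le0$, so no pair triggers immediate rejection. Kept pairs have $d\in[-4R,0]$, where $T_s(1+d/(2R))\le1$. Every sum in (11) has nonpositive conditional mean. The test therefore rejects with probability $o(1)$.

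**Power.** Take the level and groups supplied by Lemma A.4. If $R=\alpha/16$, a pair with $d\ge\alpha/2$ has $\hat d\ge6R$, and the test rejects at once.

Otherwise $R=(D/(nw))^{1/3}$, and

$$
x:=\frac{\alpha}{4R}=\frac{A\,2^{j/4}}{4s^2}\le4 .
$$

Every narrow pair with $d\ge\alpha/2$ has $\hat d>-2R$. It therefore either triggers rejection or is kept. For $0\le x\le4$,

$$
T_s(1+x)\ge\tfrac12\big(1+\sqrt{2x}\big)^s\ge\tfrac12e^{s\sqrt x/2}=\tfrac12\exp\big(\sqrt A\,2^{j/8}/4\big).
$$

Choose $A$ so that the last expression is at least $1+4\cdot2^{9j/4}=1+4/w$ for every $j\ge1$. The polynomial $T_s$ is increasing on $[1,\infty)$, so each kept pair with $d\ge\alpha/2$ contributes at least $4/w$ to the conditional mean in (11). Every other kept pair contributes at least $-2$.

If there is no immediate rejection, the conditional mean is thus at least $4/(\alpha w)-2k=2k$, and (11) holds. The power is $1-o(1)$. ∎

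### A.5 Lower bound for pooling

In this subsection let

$$
s=\lceil2\log_2n\rceil,\qquad k=\lceil(2n/s)^{1/3}\rceil,\qquad \lambda=\frac1{4k},\qquad a=\frac{\lambda}{s^2}.
$$

**Lemma A.5 (Hiding a reversal among increases).** *There are probability measures $\mu_0$ on $[0,\lambda]$ and $\mu_1$ on $[-a,\lambda]$ whose first $s$ moments agree, with $\mu_1(\{-a\})\ge2/5$.*

*Proof.* Take the nodes $t_i=\lambda(1-\cos(i\pi/s))/2$ for $0\le i\le s$. Let $\ell_i$ be the value at $-a$ of the $i$th Lagrange basis polynomial for these nodes. Then $p(-a)=\sum_i\ell_ip(t_i)$ for every polynomial $p$ of degree at most $s$, and $\ell_i$ has sign $(-1)^i$.

Apply this identity to $p(t)=T_s(1-2t/\lambda)$, for which $p(t_i)=(-1)^i$. It gives

$$
\sum_i|\ell_i|=T_s(1+2/s^2)\le\cosh2<4 .
$$

Since $\sum_i\ell_i=1$, the measures $\sum_i\ell_i^+\delta_{t_i}$ and $\delta_{-a}+\sum_i\ell_i^-\delta_{t_i}$ have the same total mass, which is at most $5/2$. Their first $s$ moments agree. Normalize them to obtain $\mu_0$ and $\mu_1$. ∎

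**The priors.** Let $P$ be uniform on $2k$ points $p_1<p_1'<\dots<p_k<p_k'$. The points $p_j$ belong to group 1 and the points $p_j'$ to group 2. The score determines the group, so $I=0$.

With $c_j=1/4+2(j-1)\lambda$, set

$$
m^\star(p_j,1)=c_j,\qquad m^\star(p_j',2)=c_j+x_j .
$$

Draw the $x_j$ independently from $\mu_0$ for the null prior and from $\mu_1$ for the alternative prior. Consecutive values of $c_j$ differ by $2\lambda\ge\lambda+a$, so both group curves are nondecreasing. Under $\mu_0$ the combined curve is also nondecreasing, and $I+G=0$.

Under $\mu_1$, at least $k/5$ indices have $x_j=-a$ with probability $1-o(1)$. At each such index, every monotone map incurs squared errors totaling at least $a^2/2$ on the two points. Each point has mass $1/(2k)$, so

$$
G\ge\frac{a^2}{20}\asymp n^{-2/3}(\log n)^{-10/3}.
$$

**Indistinguishability.** With probability $1-o(1)$, each point is sampled at most $n/k$ times. Condition on scores with this property. The labels at different points are independent under each prior, and those at $p_j$ have the same law under both.

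Consider the $N\le n/k$ labels at $p'_j$. Relative to independent Bernoulli$(c_j)$ labels, their likelihood ratio given $x_j=x$ is $\prod_i(1+x\phi_i)$, where

$$
\phi_i=\frac{Y_i-c_j}{c_j(1-c_j)} .
$$

Under the reference law, the $\phi_i$ are independent and centered, with variance at most $16/3$. Products over distinct subsets are therefore orthogonal.

The moments of $\mu_0$ and $\mu_1$ agree through order $s$, and differ by at most $2\lambda^r$ at order $r$. The two mixture likelihood ratios thus have squared $L^2$ distance at most

$$
4\sum_{r>s}\frac{(16N\lambda^2/3)^r}{r!}\le4\sum_{r>s}\frac{(s/6)^r}{r!}\le4\sum_{r>s}2^{-r}\le\frac4{n^2}.
$$

Here we used $16N\lambda^2/3\le n/(3k^3)\le s/6$ and $r!\ge(r/e)^r$.

The total variation distance for one point is consequently at most $1/n$. For the whole sample it is at most $k/n+o(1)=o(1)$. No test can have level $1/10$ on the null and power $9/10$ on all laws satisfying (2) with $G\ge a^2/20$.

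Together with Appendix A.4 and the inequality $G\le I+G$, this proves Theorem 3.2. ∎
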